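# THE EXACT OPTIMALITY GAP OF BURER-MONTEIRO FACTORIZATION FOR CONVEX NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sahiner et al. (2024) bound the relative optimality gap of a stationary point of a Burer-Monteiro factorized network by a dual norm of the gradient at that point. Their bound is available only after training and does not involve the width. For smooth non-negative convex losses, we first replace it with the best possible bound of its kind. We then determine, for every data matrix, width and optimal value, the exact worst-case gap of second-order stationary points under weight decay. The answer is an explicit function of the singular values of the data, and it requires no restricted isometry, strong convexity or genericity. It gives the sharp width at which spurious local minima disappear. For normalized data, optimal value $p^*$ and weight decay $\beta$, a width of $(1+o(1))(p^*/2\beta^2)^{2/3}$ suffices for linear and gated ReLU perceptrons, their convolutional versions, and linear self-attention, whatever the dimension and sample size. The constant is optimal for linear perceptrons, and the exponent is optimal for self-attention.

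## 1 INTRODUCTION

Many two-layer networks with weight decay have convex reformulations with a nuclear norm penalty or a variant of one (Pilanci & Ergen, 2020; Mishkin et al., 2022; Sahiner et al., 2022). Sahiner et al. (2024) solve these programs through the Burer-Monteiro (BM) factorization (Burer & Monteiro, 2003), which replaces each matrix variable by a product of two factors with $m$ columns. Their main theorem states that a stationary point has relative optimality gap at most $(\rho-1)_+$, where $\beta\rho$ is the dual norm of the loss gradient.

That theorem places no limit on $\rho$. It therefore does not say how bad a local minimum can be, or how to choose $m$. The standard answers require $m$ to grow with the dimension or the sample size, or require a lower bound on the curvature of the loss along low-rank matrices. The last condition fails for perceptrons as soon as a gated data matrix has a null vector.

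We answer both questions using only an upper bound on the curvature. The main new step bounds every singular value of a suboptimal second-order stationary point from below, in terms of a *pair* of singular values of the data. Together with a sharpened certificate, this gives a bound on the gap that a quadratic loss attains.

### 1.1 CONTRIBUTIONS

- For smooth losses, we strictly improve the bound $(\rho-1)_+$ whenever it is positive, and show that the new bound is optimal (Theorem 3.1). This holds for arbitrary norms and for the cone constraints of ReLU networks.
- We find the exact worst-case relative gap of second-order stationary points for each data matrix and width (Theorem 3.3). This is our main result.
- We deduce the sharp threshold for spurious local minima (Corollary 3.4), and a width of order $(p^*/\beta^2)^{2/3}$ for normalized data (Theorems 3.5 and 3.7, Corollary 3.6).

The results after Theorem 3.1 concern Euclidean weight decay without cone constraints. They cover linear and gated ReLU activations. We do not claim them for the constrained ReLU factorization.

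### 1.2 RELATED WORK

**Optimality certificates.** The closest result is Theorem 3.4 of Sahiner et al. (2024), recalled below. Haeffele & Vidal (2017) also bound the suboptimality of a given factorization. Our proof of Theorem 3.1 uses the rescaling of a dual point that is standard for the Lasso (see Fercoq et al., 2015), and the self-bounding property of smooth non-negative functions (see Srebro et al., 2010). For linear objectives over the elliptope, Montanari (2016) bounds the gap of every local optimum in terms of the width.

**Widths from dimension counting.** Rank-deficient local minima of smooth semidefinite factorizations are global (Bach et al., 2008). For the nuclear norm on $d\times c$ matrices, the landscape is benign when $m\ge\min\{d,c\}$ (see McRae & Zhang, 2026, Section 2.2). After a generic perturbation of the objective, a width of about the square root of twice the number of measurements suffices (Boumal et al., 2016; Jang et al., 2024). Our widths need no perturbation and do not grow with these dimensions.

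**Widths from restricted curvature.** Zhang (2022), Ouyang et al. (2025) and McRae & Zhang (2026) obtain sharp thresholds under strong convexity or restricted isometry, and McRae (2026) weakens the isometry requirement. The sharp thresholds reduce to full width as the lower curvature tends to zero, a regime that we cover.

We build on two ideas from this literature. First, second-order stationarity controls the gradient through the smallest singular value of the iterate (Ha et al., 2020; Kim et al., 2025; Ouyang et al., 2025). Lemma 3.2 refines this using the spectrum of the data. Second, our examples follow Zhang (2022) and McRae & Zhang (2026) in placing the spurious point and the optimum on orthogonal subspaces, with little curvature between them.

## 2 PRELIMINARIES

We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values, padded with zeros, and $A[i,j]$ for entries. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius (or Euclidean), spectral and nuclear norms.

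A loss is *admissible* if it is convex and non-negative with a 1-Lipschitz gradient. Examples are the squared loss $\frac12\|z-y\|^2$ and softmax cross-entropy. A Lipschitz constant $L$ is handled by replacing $F$ with $F(\cdot/\sqrt L)$ and multiplying the matrices $M_k$ below by $\sqrt L$. Proofs are in Appendix A.

### 2.1 TWO-LAYER NETWORKS AS CONVEX PROGRAMS

Given $M_1,\dots,M_P\in\mathbb R^{n\times d}$, an admissible $F$ on $\mathbb R^{n\times c}$ and $\beta>0$, let

$$p^*:=\min_{Z_k\in\mathbb R^{d\times c}}F\Big(\sum_{k=1}^PM_kZ_k\Big)+\beta\sum_{k=1}^P\|Z_k\|_*.\tag{1}$$

We assume $p^*>0$. A linear multi-layer perceptron (MLP) on data $X$ has $P=1$ and $M_1=X$. A gated ReLU MLP has $M_k=D_kX$, where the gates $D_k$ are fixed diagonal 0/1 matrices.

### 2.2 THE BURER-MONTEIRO FACTORIZATION

The factorization of width $m$ minimizes, over $U_k\in\mathbb R^{d\times m}$ and $V_k\in\mathbb R^{c\times m}$,

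$$\Phi(U,V):=F\Big(\sum_kM_kU_kV_k^\top\Big)+\frac\beta2\sum_k\big(\|U_k\|^2+\|V_k\|^2\big).\tag{2}$$

We always have $\Phi\ge p^*$. A point $w$ is *second-order stationary* if $\Phi(w+\epsilon\Delta)\ge\Phi(w)-o(\epsilon^2)$ for each direction $\Delta$. Every local minimum qualifies. For twice differentiable $\Phi$, the definition means a zero gradient and a positive semidefinite Hessian.

In the *general model*, each pair of columns is penalized by $\frac\beta2(\|u\|_C^2+\|v\|_R^2)$ for arbitrary norms, and the columns of $U_k$ lie in a closed convex cone $\mathcal K_k$. This includes ReLU networks. The nuclear norm in (1) then becomes

$$\Omega_k(Z):=\inf\Big\{\sum_j\|u_j\|_C\|v_j\|_R:\ Z=\sum_ju_jv_j^\top,\ u_j\in\mathcal K_k\Big\}.$$

For a stationary point $(\hat U,\hat V)$, put $\hat p:=\Phi(\hat U,\hat V)$, $\hat Z_k:=\hat U_k\hat V_k^\top$ and $\hat Y:=\sum_kM_k\hat Z_k$. The convex objective at $\hat Z$ is at most $\hat p$, so our upper bounds also apply to it. Let $E$ be the orthogonal projection of $-\nabla F(\hat Y)$ onto the subspace $\mathcal R:=\{\sum_kM_kZ_k: Z_k\in\mathbb R^{d\times c}\}$. Define

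$$\rho:=\frac1\beta\max\big\{u^\top M_k^\top Ev:\ k\le P,\ u\in\mathcal K_k,\ \|u\|_C\le1,\ \|v\|_R\le1\big\}.$$

For (2), this is $\rho=\max_k\|M_k^\top E\|_2/\beta$.

**Theorem 2.1** (Sahiner et al., 2024, Theorem 3.4). *For a non-negative, differentiable, convex loss, the relative optimality gap of a stationary point is at most $(\rho-1)_+$.*

## 3 EXACT OPTIMALITY GAPS FOR CONVEX NEURAL NETWORKS

### 3.1 MLPs

We begin with the optimal form of Theorem 2.1 for admissible losses.

**Theorem 3.1.** *Consider a stationary point in the general model. If $\rho\le1$, then $\hat p=p^*$. If $\rho>1$, then*

$$p^*\ge\frac{\hat p}\rho+\frac{\rho-1}{2\rho^2}\|E\|^2,\quad\text{that is,}\quad\frac{\hat p-p^*}{p^*}\le(\rho-1)\,\frac{2\rho\hat p-\|E\|^2}{2\rho\hat p+(\rho-1)\|E\|^2}.\tag{3}$$

*At each such point, equality holds for some admissible loss with the same value and the same gradient in $Z$ at $\hat Z$.*

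From now on we work with (2). To remove $\rho$ from the bound, we show that a second-order stationary point with $\rho>1$ has both a large penalty and a large loss.

Fix $\lambda_1\ge\dots\ge\lambda_{m+1}>0$ such that $\sigma_j(M_k)^2\le\lambda_j$ for all $k$ and all $j\le m+1$. For a gated ReLU MLP, any such bounds for $X$ also hold for every $D_kX$. For $\rho\ge1$ and $2\le j\le m+1$, let $s_j(\rho)$ be the non-negative root of

$$(1+\lambda_1s)(1+\lambda_js)=\rho^2.\tag{4}$$

Define

$$H:=\sum_{j=2}^{m+1}\frac1{\lambda_j},\qquad N(\rho):=\frac{\rho^2}{\lambda_1}+H,\qquad T(\rho):=\sum_{j=2}^{m+1}s_j(\rho),$$

$$K(\rho):=\frac{T(\rho)}\rho+\frac{2\rho-1}{2\rho^2}N(\rho).\tag{5}$$

The function $K$ is continuous and tends to infinity with $\rho$.

**Lemma 3.2.** *Suppose a second-order stationary point of (2) has $\rho>1$, and let block $k$ attain the maximum defining $\rho$. Then $\operatorname{rank}M_k>m$ and $\operatorname{rank}\hat Z_k=m$. The $j$-th smallest nonzero singular value of $\hat Z_k$ is at least $\beta s_{j+1}(\rho)$. Moreover,*

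$$\|E\|^2\ge\beta^2N(\rho),\qquad\hat p\ge\beta^2\big(T(\rho)+\tfrac12N(\rho)\big).$$

This leads to our main theorem.

**Theorem 3.3.** *Let $\kappa:=p^*/\beta^2$ and $r:=\max\big(\{1\}\cup\{\rho>1:K(\rho)\le\kappa\}\big)$.*

*(a) For every admissible loss, every second-order stationary point of (2) satisfies*

$$\frac{\hat p-p^*}{p^*}\le\Gamma_m(\kappa):=\frac1\kappa\left[\Big(1-\frac1r\Big)T(r)+\frac12\Big(1-\frac1r\Big)^2N(r)\right].\tag{6}$$

*(b) Let $P=1$ and $c>m$. Let $M_1$ be any matrix of rank greater than $m$, and take $\lambda_j=\sigma_j(M_1)^2$. For all $\beta,\kappa>0$ with $r>1$, there is an admissible quadratic loss with $p^*=\kappa\beta^2$, a rank-one minimizer of (1), and a second-order stationary point attaining (6). Except for finitely many $\kappa$, the supremum of the gap over such losses and their local minima is also $\Gamma_m(\kappa)$.*

Evaluating (6) takes only the top $m+1$ singular values of the data and the solution of one scalar equation. We next identify where the bound vanishes.

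**Corollary 3.4.** *Let $\kappa_m:=\min_{\rho\ge1}K(\rho)$. If $p^*<\kappa_m\beta^2$, every second-order stationary point of (2) solves (1). In the setting of Theorem 3.3(b), every value $p^*>\kappa_m\beta^2$ occurs for an admissible quadratic loss with a rank-one optimum and a spurious local minimum. With $A_m:=\sum_{j=2}^{m+1}(\lambda_1\lambda_j)^{-1/2}$,*

$$\frac{A_m}2\le A_m-\frac{m-1}{2\lambda_1}\le\kappa_m\le A_m+2\sqrt{H/\lambda_1}\le3A_m.\tag{7}$$

Any upper bound on $p^*$ can be used to check the condition, for example the objective of any network of any width.

Now consider empirical risk minimization, where the loss is $\frac1n\sum_i\ell_i(\text{output on sample }i)$ and each $\ell_i$ is admissible.

**Theorem 3.5.** *For a linear or gated ReLU MLP with inputs $\|x_i\|\le1$ and any number of gates, every second-order stationary point of the BM factorization solves the convex program if*

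$$m\ge\left(\Big(\frac{p^*}{2\beta^2}\Big)^{1/3}+1\right)^2.\tag{8}$$

*Conversely, as $m\to\infty$, there are linear MLP problems with unit inputs and admissible quadratic $\ell_i$ that have $p^*\le(2+o(1))m^{3/2}\beta^2$ and a width-$m$ local minimum with $\hat p\ge(1-o(1))\,m\,p^*$.*

Thus (8) has the optimal exponent and leading constant. Below that leading order, the relative gap can be unbounded.

### 3.2 CNNs

Let $X_i$ hold the patches of sample $i$ in its rows, and let $P_a$ be a pooling matrix with $a$ rows. The factorized gated ReLU convolutional network (CNN) of Sahiner et al. (2024) has output

$$\sum_{k=1}^P\sum_{j=1}^mV_{jk}P_aD_k^{(i)}X_iu_{jk},\qquad V_{jk}\in\mathbb R^{c\times a},$$

with weight decay on all $u_{jk}$ and $V_{jk}$. The linear CNN has a single identity gate.

**Corollary 3.6.** *If $\|P_a\|\,\|X_i\|\le1$ for all $i$ and (8) holds, every second-order stationary point of the factorized CNN solves its convex program.*

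The normalization holds, for instance, for global average pooling of patches of norm at most one.

### 3.3 MULTI-HEAD SELF-ATTENTION

Linear self-attention with $m$ heads minimizes, over $U_j\in\mathbb R^{d\times d}$ and $V_j\in\mathbb R^{d\times c}$,

$$\frac1n\sum_{i=1}^n\ell_i\Big(\sum_{j=1}^mX_iU_jX_i^\top X_iV_j\Big)+\frac\beta2\sum_{j=1}^m\big(\|U_j\|^2+\|V_j\|^2\big).\tag{9}$$

This is the BM factorization of a convex program in $Z=\sum_j\operatorname{vec}(U_j)\operatorname{vec}(V_j)^\top$, whose value we again call $p^*$. The explicit head count of Sahiner et al. (2024) for excluding spurious local minima is $\min\{d^2,dc\}$.

**Theorem 3.7.** *If $\|X_i\|\le1$ for all $i$ and the number of heads satisfies (8), every second-order stationary point of (9) has value $p^*$. Conversely, for each $m\ge3$, there is such a problem with an admissible quadratic loss, $p^*\le(8m^{3/2}+20m)\beta^2$, and a spurious local minimum.*

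Hence $\Theta(\kappa^{2/3})$ heads are necessary and sufficient to handle all such problems with $p^*/\beta^2\le\kappa$. The lower bounds in Theorems 3.5 and 3.7 use squared errors of linear functions of the output. We do not claim them for the isotropic squared loss.

## 4 EXAMPLES: THE RELATIVE OPTIMALITY GAP BOUND

**A two-dimensional example.** Take $M_1=I_2$, $\beta=m=1$ and

$$F(Z)=\tfrac1{10}\big(2Z[1,1]+Z[2,2]-6\big)^2+\tfrac12\big(Z[1,2]^2+Z[2,1]^2\big).$$

The point $\hat U=\hat V=e_2$ is second-order stationary, with $\rho=2$, $\hat p=7/2$ and $p^*=19/8$. Theorem 2.1 bounds its relative gap by $1$. Both (3) and (6) give the true value $9/19$.

**Flat spectrum.** If all $\lambda_j=1$, then

$$K(\rho)=m-\frac m{2\rho^2}+\rho-\frac12,\qquad\Gamma_m(\kappa)=\frac{(r-1)^2\big(r^2+m(2r+1)\big)}{2\kappa r^2}.$$

The worst-case gap vanishes exactly when $m\ge2\kappa-1$, and it opens quadratically beyond this threshold. For fixed $m$ it grows like $\kappa/2$. Since a smoothness constant $L$ replaces $\kappa$ by $L\kappa$ here, no bound in terms of $m$, $\beta$, $p^*$ and the data can hold for all differentiable convex losses.

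**Power-law spectrum.** If $\lambda_j=j^{-\alpha}$ with $\alpha>0$, then (7) gives $\kappa_m\sim m^{1+\alpha/2}/(1+\alpha/2)$. The critical width is therefore asymptotic to $((1+\alpha/2)\kappa)^{2/(2+\alpha)}$. By Lemma 3.2, every suboptimal second-order stationary point has $\hat p\ge\beta^2H/2$, where $H$ is of order $m^{1+\alpha}$. So for large $m$ the worst-case gap jumps at the threshold, from zero to at least a constant times $m^{\alpha/2}$.

## 5 CONCLUSION

For smooth non-negative convex losses with weight decay, the worst-case gap of the BM factorization is determined by the width, the spectrum of the data and $p^*/\beta^2$. The formula gives widths that exclude spurious local minima and can be chosen before training. Smaller widths may suffice for a particular loss, such as the isotropic squared loss, and we leave this open.

# A PROOFS

Replacing $F$ by $\beta^{-2}F(\beta\,\cdot)$ and dividing the factors by $\sqrt\beta$ preserves admissibility and $\rho$, and divides all objective values by $\beta^2$. We therefore take $\beta=1$ throughout.

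Smoothness gives $0\le F(Y-\nabla F(Y))\le F(Y)-\frac12\|\nabla F(Y)\|^2$. Hence

$$F(\hat Y)\ge\tfrac12\|E\|^2.\tag{10}$$

### A.1 PROOF OF THEOREM 3.1

*Proof.* At a stationary point, the derivative of $t\mapsto\Phi(t\hat U,t\hat V)$ vanishes at $t=1$. The penalty is 2-homogeneous, so it equals $\langle E,\hat Y\rangle$. Thus $\hat p=F(\hat Y)+\langle E,\hat Y\rangle$, and convexity gives

$$F(Y)\ge\hat p-\langle E,Y\rangle\qquad(Y\in\mathcal R).\tag{11}$$

Fix $Y\in\mathcal R$ and $\theta\in[0,1]$. Since $\frac12\|\cdot\|^2-F$ is convex,

$$F(Y)\ge\theta F\big(Y-(1-\theta)E\big)+(1-\theta)F(Y+\theta E)-\tfrac12\theta(1-\theta)\|E\|^2.$$

Apply (11) to the first term and non-negativity to the second:

$$F(Y)\ge\theta\big(\hat p-\langle E,Y\rangle\big)+\tfrac12\theta(1-\theta)\|E\|^2.\tag{12}$$

For $Y=\sum_kM_kZ_k$ we have $\langle E,Y\rangle\le\rho\sum_k\Omega_k(Z_k)$ whenever the penalty is finite. Therefore $p^*\ge\theta\hat p+\frac12\theta(1-\theta)\|E\|^2$ if $\theta\rho\le1$. Take $\theta=1$ when $\rho\le1$, and $\theta=1/\rho$ otherwise.

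For equality when $\rho>1$, define $F_0(Y)$ for all $Y$ as the maximum of the right side of (12) over $\theta\in[0,1]$. This function is convex and non-negative. The unique maximizer $\theta(Y)$ is the projection onto $[0,1]$ of

$$\tfrac12+\big(\hat p-\langle E,Y\rangle\big)/\|E\|^2.$$

So $\nabla F_0(Y)=-\theta(Y)E$ is 1-Lipschitz. By (10), $\theta(\hat Y)=\theta(0)=1$. In particular $F_0(\hat Y)=F(\hat Y)$ and $\nabla F_0(\hat Y)=-E$, so the value and the gradient in $Z$ are unchanged.

Let $(k,u,v)$ attain $\rho$. As $z$ increases from $0$, $\theta(zM_kuv^\top)$ falls continuously from $1$ to $0$. Choose $z$ where it equals $1/\rho$. With $Z_k=zuv^\top$ and the other blocks zero, the convex objective for $F_0$ is at most

$$\frac{\hat p-\rho z}\rho+\frac{\rho-1}{2\rho^2}\|E\|^2+z.$$

This equals the lower bound in (3). ∎

### A.2 PROOF OF LEMMA 3.2

*Proof.* Drop the hats and the index $k$. Put $G=M^\top E$ and $\Sigma=M^\top M$, and let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\Sigma$.

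**First-order structure.** Stationarity reads $GV=U$ and $G^\top U=V$. Hence $U^\top U=U^\top GV=V^\top V$. Multiplying both factors on the right by an orthogonal matrix preserves $\Phi$, so we may assume

$$U^\top U=V^\top V=\operatorname{diag}(t_1,\dots,t_m),\qquad0\le t_1\le\dots\le t_m.$$

Choose unit vectors $x,y$ with $Gy=\rho x$ and $G^\top x=\rho y$. Then $U^\top x=\rho V^\top y$ and $V^\top y=\rho U^\top x$. Since $\rho>1$, both vanish.

**A second-order inequality.** Perturb this block to $(U+\epsilon A,\ V+\epsilon yb^\top)$, where $A$ has columns $a_i$ and $b\in\mathbb R^m$. The first-order terms cancel. By smoothness, the change in $\Phi$ is at most $\frac{\epsilon^2}2Q+O(|\epsilon|^3)$, where

$$Q=\|A\|^2+\|b\|^2-2\rho\,x^\top Ab+\|M(AV^\top+Uby^\top)\|^2.$$

Thus $Q\ge0$. Because $V^\top y=0$,

$$Q=\sum_i\big[a_i^\top(I+t_i\Sigma)a_i-2\rho b_i\,x^\top a_i\big]+\|b\|^2+\|MUb\|^2.$$

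Let $g(t):=x^\top(I+t\Sigma)^{-1}x$, which is non-increasing with $g(0)=1$. Choosing $a_i=\rho b_i(I+t_i\Sigma)^{-1}x$ gives

$$\|b\|^2+\|MUb\|^2\ge\rho^2\sum_ib_i^2\,g(t_i).\tag{13}$$

If $t_1=0$, then $b=e_1$ would give $1\ge\rho^2$. So $t_1>0$, and $t_1,\dots,t_m$ are the nonzero singular values of $UV^\top$.

**Interlacing.** Let $\nu_1\ge\dots\ge\nu_{d-1}$ be the eigenvalues of the compression of $\Sigma$ to $x^\perp$. Fix $j\le m$. The first $j$ columns of $U$ span a $j$-dimensional subspace of $x^\perp$. By the Courant-Fischer theorem, some unit vector $b$ supported on the first $j$ coordinates satisfies

$$\|MUb\|^2\le\nu_j\|Ub\|^2\le\nu_jt_j.$$

Then (13) and the monotonicity of $g$ give

$$1+\nu_jt_j\ge\rho^2g(t_j).\tag{14}$$

Apply Cramer's rule in an orthonormal basis containing $x$, and then Cauchy's interlacing inequalities $\nu_i\ge\mu_{i+1}$ for $i\ne j$:

$$g(t)=\frac1{1+t\mu_1}\prod_{i=1}^{d-1}\frac{1+t\nu_i}{1+t\mu_{i+1}}\ge\frac{1+t\nu_j}{(1+t\mu_1)(1+t\mu_{j+1})}.$$

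On substituting into (14), the factor $1+t_j\nu_j$ cancels and leaves

$$(1+t_j\mu_1)(1+t_j\mu_{j+1})\ge\rho^2.$$

Since $\mu_i\le\lambda_i$, we obtain $t_j\ge s_{j+1}(\rho)$.

**The size of the gradient.** Let $\bar u_i,\bar v_i$ be the normalized columns of $U,V$. The families $(x,\bar u_1,\dots,\bar u_m)$ and $(y,\bar v_1,\dots,\bar v_m)$ are orthonormal, and

$$M^\top Ey=\rho x,\qquad M^\top E\bar v_i=\bar u_i.$$

So the first family lies in the range of $\Sigma$, and $\operatorname{rank}M>m$. Any solution $e$ of $M^\top e=u$ has $\|e\|^2\ge u^\top\Sigma^+u$, where $\Sigma^+$ is the pseudoinverse. Consequently

$$\|E\|^2\ge(\rho^2-1)\,x^\top\Sigma^+x+\Big(x^\top\Sigma^+x+\sum_i\bar u_i^\top\Sigma^+\bar u_i\Big)\ge\frac{\rho^2-1}{\mu_1}+\sum_{j=1}^{m+1}\frac1{\mu_j}\ge N(\rho).$$

The middle step is Ky Fan's minimum principle on the range of $\Sigma$. Finally, the penalty of this block is $\sum_it_i\ge T(\rho)$, and the loss is at least $N(\rho)/2$ by (10). ∎

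### A.3 PROOF OF THEOREM 3.3(a)

*Proof.* By Theorem 3.1 we may assume $\rho>1$. Combining (3) with Lemma 3.2 gives

$$\kappa\ge\frac{\hat p}\rho+\frac{\rho-1}{2\rho^2}N(\rho)\ge K(\rho).$$

Hence $1<\rho\le r$ and $K(r)=\kappa$. The first inequality also says that $\hat p\le B(\rho)$, where

$$B(z):=z\kappa-\frac{z-1}{2z}N(z).$$

We have $B'=\kappa-J$, with

$$J(z):=\frac{2z-1}{2\lambda_1}+\frac H{2z^2}.$$

The function $J$ is convex, and $J\le K$ on $[1,\infty)$. So $J\le\kappa$ at both $\rho$ and $r$, and hence on $[\rho,r]$. Therefore

$$\hat p\le B(\rho)\le B(r)=T(r)+\tfrac12N(r).$$

Subtracting $\kappa=K(r)$ and dividing by $\kappa$ gives (6). ∎

### A.4 PROOF OF THEOREM 3.3(b)

All our lower bounds use the following lemma. In this subsection, sums over $j$ run from $2$ to $m+1$.

**Lemma A.1.** *Let $d,c>m$, $\rho>1$ and $\tau_j\ge s_j(\rho)$. Put*

$$G=\rho e_1e_1^\top+\sum_je_je_j^\top,\qquad\hat Z=\sum_j\tau_je_je_j^\top.$$

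*Suppose that $h:\mathbb R^{d\times c}\to\mathbb R$ satisfies, for all $Z$,*

$$h(Z)\ge h(\hat Z)-\langle G,Z-\hat Z\rangle+\frac12\sum_j\big(\lambda_1Z[1,j]^2+\lambda_jZ[j,1]^2\big).\tag{15}$$

*Then the factors $\hat U,\hat V$ with columns $\sqrt{\tau_j}\,e_j$ are second-order stationary for $\Phi=h(UV^\top)+\frac12\|U\|^2+\frac12\|V\|^2$. They form a local minimum if $\tau_j>s_j(\rho)$ for all $j$.*

*Proof.* Let $a_i,b_i\in\mathbb R^m$ be the rows of $U,V$. We have $\hat p=h(\hat Z)+\langle G,\hat Z\rangle$. Apply (15), and discard the terms $\|a_j-b_j\|^2$ and the squared norms of rows beyond $m+1$. This gives

$$2(\Phi-\hat p)\ge\|a_1\|^2+\|b_1\|^2-2\rho\langle a_1,b_1\rangle+\sum_j\big(\lambda_1\langle a_1,b_j\rangle^2+\lambda_j\langle a_j,b_1\rangle^2\big).$$

The right side is a quadratic form in $(a_1,b_1)$ whose coefficients depend smoothly on the other rows. At $(\hat U,\hat V)$ we have $a_1=b_1=0$, and the form is the direct sum of the matrices

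$$\begin{pmatrix}1+\lambda_1\tau_j&-\rho\\-\rho&1+\lambda_j\tau_j\end{pmatrix}.$$

These are positive semidefinite by (4), so $\Phi-\hat p\ge-O(\epsilon^3)$ at distance $\epsilon$. If all $\tau_j>s_j(\rho)$, the form is positive definite and remains so nearby. ∎

*Proof of Theorem 3.3(b).* After orthogonal changes of coordinates, $M=M_1$ is rectangular diagonal with leading entries $\sqrt{\lambda_1},\dots,\sqrt{\lambda_{m+1}}$. Given $\rho>1$ and $\tau_j\ge s_j(\rho)$, write $\tau=\sum_j\tau_j$ and $N=N(\rho)$. Set

$$E=\frac\rho{\sqrt{\lambda_1}}e_1e_1^\top+\sum_j\frac1{\sqrt{\lambda_j}}e_je_j^\top,$$

$$F(Y)=\frac{(\langle E,Y\rangle-N-\tau)^2}{2N}+\frac12\sum_j\big(Y[1,j]^2+Y[j,1]^2\big).\tag{16}$$

Since $E$ is diagonal and $\|E\|^2=N$, the Hessian of $F$ is an orthogonal projection. So $F$ is admissible.

We have $M^\top E=G$ and $\langle E,M\hat Z\rangle=\tau$. Bounding the first term of (16) by its tangent at $M\hat Z$ shows that $h(Z)=F(MZ)$ satisfies (15). Lemma A.1 therefore applies, with

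$$\hat p=\tau+N/2.$$

Let $Z^*=ze_1e_1^\top$ with $z=(N+\tau-N/\rho)/\rho>0$. Then $-\nabla h(Z^*)=G/\rho$, which is a subgradient of the nuclear norm at $Z^*$. So $Z^*$ is optimal, and

$$p^*=\frac\tau\rho+\frac{2\rho-1}{2\rho^2}N,\qquad\hat p-p^*=\Big(1-\frac1\rho\Big)\tau+\frac12\Big(1-\frac1\rho\Big)^2N>0.\tag{17}$$

Taking $\rho=r$ and $\tau_j=s_j(r)$ gives $p^*=\kappa$ and equality in (6).

For any $\rho>1$ with $K(\rho)<\kappa$, we can instead take

$$\tau_j=s_j(\rho)+\rho\,(\kappa-K(\rho))/m.\tag{18}$$

Again $p^*=\kappa$, and the point is now a spurious local minimum.

We have $K>\kappa$ to the right of $r$. So if $K'(r)\ne0$, then $K<\kappa$ immediately to the left of $r$. Letting $\rho\uparrow r$ in (18) gives relative gaps tending to $\Gamma_m(\kappa)$. The remaining $\kappa$ are critical values of the smooth semialgebraic function $K$, and there are finitely many of these. ∎

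### A.5 PROOF OF COROLLARY 3.4

*Proof.* If $\kappa<\kappa_m$, then $r=1$ and (6) vanishes. If $\kappa>\kappa_m$, continuity gives some $\rho>1$ with $K(\rho)<\kappa$, and (18) applies.

For (7), write $a=1/\lambda_1$, $b_j=1/\lambda_j$ and $\theta=1/\rho$. Equation (4) becomes $(s_j+a)(s_j+b_j)=\rho^2ab_j$. Using the arithmetic-geometric mean inequality for the lower bound,

$$\rho\sqrt{ab_j}-\tfrac12(a+b_j)\le s_j\le\rho\sqrt{ab_j}.$$

Also,

$$K(\rho)=(\rho-\tfrac12)a+\sum_{j=2}^{m+1}\big[\theta s_j+b_j(\theta-\tfrac12\theta^2)\big].$$

Each bracket is at least

$$\sqrt{ab_j}-\tfrac12\theta a+\tfrac12b_j\theta(1-\theta)\ge\sqrt{ab_j}-\tfrac12a.$$

Thus $K\ge A_m-(m-1)a/2$. In the other direction, $K(\rho)\le A_m+\rho a+H/\rho$, and we take $\rho=\sqrt{H/a}\ge1$. The outer inequalities in (7) follow from $A_m\ge ma$ and $\sqrt{aH}\le A_m$. ∎

### A.6 PROOF OF THEOREM 3.5

**Lemma A.2.** *Suppose $M_k=D_kM$, with $\|D_k\|_2\le1$ and $\|M\|\le1$. If (8) holds, every second-order stationary point of (2) solves (1).*

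*Proof.* If $\operatorname{rank}M\le m$, Lemma 3.2 forces $\rho\le1$. Otherwise take $\lambda_j=\sigma_j(M)^2$ for $2\le j\le m+1$, and

$$\lambda_1=1-\sum_{j=2}^{m+1}\lambda_j\ge\sigma_1(M)^2.$$

Put $q=\sqrt{(1-\lambda_1)/\lambda_1}$. Then $1/\lambda_1=1+q^2$ and $0<q\le\sqrt m$. Jensen's inequality gives

$$A_m\ge\frac{m^{3/2}}{\sqrt{\lambda_1(1-\lambda_1)}}=m^{3/2}\Big(2+\frac{(q-1)^2}q\Big)\ge2m^{3/2}+m(q-1)^2.$$

By (7),

$$\kappa_m>2m^{3/2}+m\Big[(q-1)^2-\frac{1+q^2}2\Big]\ge2m^{3/2}-\frac32m\ge2(\sqrt m-1)^3.$$

Condition (8) says that the last expression is at least $\kappa$, so Corollary 3.4 applies. ∎

*Proof of Theorem 3.5.* For sufficiency, apply Lemma A.2 with $M=X/\sqrt n$ and the admissible loss $F(Y)=\frac1n\sum_i\ell_i(\sqrt n\,Y_i)$, where $Y_i$ is row $i$ of $Y$.

For the converse, let $m\ge2$ and $d=c=m+1$. Set

$$\delta=\frac1{\lceil m^{1/4}\rceil},\qquad t=\frac{2m^{3/2}}{1-\delta},\qquad y=\frac t2+\frac{2m}\delta.$$

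Use the samples below, for $2\le j\le m+1$ and both signs. The weights are rational and sum to one, so repetition turns them into a uniform average.

| Input | Loss on the output $z$ | Weight of each |
|---|---|---|
| $e_1$ | $\frac12\sum_{l\ge2}z_l^2$ | $(1-\delta)/2$ |
| $e_j$ | $\frac12z_1^2$ | $(1-\delta)/(2m)$ |
| $w=(e_1\pm e_j)/\sqrt2$ | $\frac12(\langle w,z\rangle-y)^2$ | $\delta/(2m)$ |

Let $\hat Z=t\sum_{j\ge2}e_je_j^\top$. Each sample in the last row has residual $y-w^\top\hat Zw=2m/\delta$. Together these samples contribute the gradient $-\operatorname{diag}(m,1,\dots,1)$. By convexity, (15) holds with

$$\rho=m,\qquad\lambda_1=\frac{1-\delta}2,\qquad\lambda_j=\frac{1-\delta}{2m}.$$

Since $\lambda_1\lambda_jt^2=m^2$, we have $t>s_j(m)$. Lemma A.1 gives a local minimum with $\hat p\ge mt$.

The rank-one matrix $2y\,e_1e_1^\top$ has zero loss. Hence

$$p^*\le t+4m/\delta=(1+o(1))\,t=(2+o(1))\,m^{3/2},$$

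which proves both claims. ∎

### A.7 PROOF OF COROLLARY 3.6

*Proof.* Put $Z_k=\sum_ju_{jk}\operatorname{vec}(V_{jk}^\top)^\top$. Split $W_i=\sum_kD_k^{(i)}X_iZ_k$ into $c$ column blocks $W_i^{(l)}$ of width $a$. Output $l$ on sample $i$ is $\operatorname{trace}(P_aW_i^{(l)})$. By Cauchy-Schwarz, the output is a linear function of $W_i$ with operator norm at most $\|P_a\|$.

Let $M$ stack the matrices $\|P_a\|X_i/\sqrt n$, and let $D_k$ be block diagonal with blocks $D_k^{(i)}$. The empirical loss is then an admissible function of $\sum_kD_kMZ_k$, and $\|M\|\le1$. Apply Lemma A.2. ∎

### A.8 PROOF OF THEOREM 3.7

*Proof.* **Sufficiency.** Let $x_{it}^\top$ be the rows of $X_i$. Let $W_{it}=(x_{it}^\top\otimes X_i)Z$ be the row blocks of $W_i=(X_i\otimes X_i)Z$. The output on sample $i$ is

$$\sum_j\sum_t(X_iU_jx_{it})(x_{it}^\top V_j)=\sum_tW_{it}(I_c\otimes x_{it}).$$

This is a linear function of $W_i$, and its norm is at most $\sum_t\|W_{it}\|\|x_{it}\|\le\|W_i\|$.

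Let $M$ stack the matrices $(X_i\otimes X_i)/\sqrt n$. Then $\|M\|\le1$, and the empirical loss is an admissible function of $MZ$. So (9) has the form (2), and Lemma A.2 applies.

**Lower bound.** Take one sample, $d=c=m+1$, and

$$X=\operatorname{diag}\big(2^{-1/2},(2m)^{-1/2},\dots,(2m)^{-1/2}\big),$$

so that $\|X\|=1$. For each $l\le d$, let $L_l$ collect column $l$ of the matrices $U_1,\dots,U_m$. Let $R_l$ collect column $l$ of $V_1^\top,\dots,V_m^\top$. The output is

$$M\big(L_1R_1^\top+\Delta\big),\qquad M:=\frac X2,\qquad\Delta:=\frac1m\sum_{l\ge2}L_lR_l^\top.$$

The squared singular values of $M$ are $\lambda_1=1/8$ and $\lambda_j=1/(8m)$. Use the loss (16) for this $M$, with $\rho=m/2$ and $\tau_j=8\rho\sqrt m$. Since $\lambda_1\lambda_j\tau_j^2=\rho^2$, we have $\tau_j>s_j(\rho)$.

Consider the point where $(L_1,R_1)$ is the local minimum from Section A.4 and all other $L_l,R_l$ vanish. At any nearby point, let

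$$\eta=\frac12\sum_{l\ge2}\big(\|L_l\|^2+\|R_l\|^2\big),$$

so that $\|\Delta\|_*\le\eta/m$. The quantity $\|M^\top\nabla F(ML_1R_1^\top)\|_2$ equals $m/2$ at the chosen point, and so stays below $m$ nearby. Convexity then gives

$$F\big(M(L_1R_1^\top+\Delta)\big)+\eta\ge F(ML_1R_1^\top).$$

Thus the extra variables cannot lower the objective locally, and the point is a local minimum of (9).

The rank-one optimum from Section A.4 can be realized with one head. By (17), its value is strictly smaller and is at most

$$\frac{\tau+N(\rho)}\rho=8m^{3/2}+8\rho+\frac{8m^2}\rho=8m^{3/2}+20m.\qquad∎$$
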